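\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}\,}
\newcommand{\p}{\mathbb{P}}
\newcommand{\BZ}{\mathbb{Z}}
\newcommand{\BF}{\mathbb{F}}
\newcommand{\dtv}{d_{\rm TV}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Po}{Po}

\title[The countdown process for all $x$]{Total variation distance for the countdown process, uniformly in $0<x<1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Arratia and Earnest described the corank of a random matrix over $\BF_q$ by a countdown process with parameter $x=1/q$. For $x\le 1/2$ they found the total variation distance, at time $t$, between the countdowns from $n$ and from infinity, and they asked what happens for larger $x$. We give an exact formula for all $x\in(0,1)$. We then show that this distance equals the distance between two explicit Poisson laws, up to a relative error $O(\sqrt{1-x})$ which is uniform in $n,t\ge0$. The order of this error is optimal. As $x\to1$ with $t$ fixed, there is a cutoff in $n$, with a Gaussian profile.
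\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Fulman and Goldstein \cite{FG} determined, within a factor of 24, the total variation distance between the corank of a uniform $n$ by $n+t$ matrix over $\BF_q$ and its limit as $n\to\infty$. Arratia and Earnest \cite{AE} identified these two laws with the heights $X^{(n)}_t$ and $X_t$ of a countdown process. The process has a parameter $x\in(0,1)$, and matrices correspond to $x=1/q$. Their main result \cite[Theorem 6.2]{AE} says that for $x\le1/2$ and $n,t\ge0$,
\begin{equation}\label{quote AE}
\dtv(X_t,X^{(n)}_t)=\prod_{i=t+1}^{t+n}(1-x^i)-\prod_{i>t}(1-x^i).
\end{equation}
They left open the asymptotics for fixed $x>1/2$ and fixed $t$ \cite[Open Problem 7.1]{AE}. Later, Xu and Zhu \cite{XZ} used Markov chains to find the leading term of the distance for the classical matrix ensembles over $\BF_q$. We know of no earlier solution for $x>1/2$.

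Theorem \ref{thm exact} gives an exact formula for every $x\in(0,1)$, and solves the open problem. For fixed $x$ and $t\ge0$, as $n\to\infty$,
\[
\dtv(X_t,X^{(n)}_t)\sim \lambda x^n\,\max_k\, x^k\,\p(X_t=k),
\qquad\text{where }\ \lambda:=\frac{x^{t+1}}{1-x},
\]
and the maximizing $k$ is explicit. Formula \eqref{quote AE} turns out to hold for all $n$ exactly when $\lambda\le1$.

Our main result, Theorem \ref{thm uniform}, lets all three parameters vary together. For all $x\in(0,1)$ and $n,t\ge0$, with an absolute implied constant,
\begin{equation}\label{intro uniform}
\frac{\dtv(X_t,X^{(n)}_t)}{\dtv\big(\Po(\lambda),\Po(\lambda(1-x^n))\big)}
=1+O\Big(\min\big(x^{t+1},\sqrt{1-x}\,\big)\Big).
\end{equation}
This holds even where $X_t$ itself is far from Poisson. Proposition \ref{prop optimal} shows that $\sqrt{1-x}$ is the true order of the worst error, and Corollary \ref{cor cutoff} gives the cutoff as $x\to1$. A much shorter argument, Theorem \ref{thm easy}, gives explicit upper and lower bounds with ratio 6 in the same range of parameters. Negative times reduce to positive ones, by \eqref{reflection}. Finally, Theorem \ref{thm symmetric} gives the analogue of \eqref{quote AE} for symmetric and alternating matrices, which were outside the scope of \cite{AE}.

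\section{Two Markov chains}

\subsection{Counting down}

Fix $x\in(0,1)$. The countdown chain stays at height $i$ with probability $x^i$, and otherwise moves to $i-1$. The process $X^{(n)}$ is this chain started from height $n$ at time $-n$, with $X^{(n)}_t=-t$ at earlier times. The process $X$ is its limit as $n\to\infty$. We write
\[
D=D_n(t):=\dtv(X_t,X_t^{(n)}).
\]
By \cite[Corollary 5.6]{AE}, $X_t+t$ has the law of $X_{-t}$, and for $n+t\ge0$ the variable $X^{(n)}_t+t$ has the law of $X^{(n+t)}_{-t}$. Hence
\begin{equation}\label{reflection}
D_n(t)=D_{\max(n+t,0)}(-t)\qquad\text{for integers }t<0.
\end{equation}

Throughout we use the notation
\[
a=x^t,\qquad \delta=\frac{1-x}{x},\qquad \lambda=\frac a\delta,\qquad s=x^n,\qquad \theta=s\sqrt\lambda,
\]
and $g_k=\prod_{i=1}^k(1-x^i)$. For integers $t\ge0$, \cite[Theorem 5.5]{AE} gives the laws of $X^{(n)}_t$ and $X_t$ as
\begin{equation}\label{laws}
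p_n(k)=\frac{a^kx^{k^2}g_n}{g_k\,g_{n-k}}\prod_{i=k+1}^n(1-ax^i),
\qquad
p_\infty(k)=\frac{a^kx^{k^2}}{g_k}\prod_{i>k}(1-ax^i),
\end{equation}
supported on $0\le k\le n$ and on $k\ge0$ respectively. Proposition \ref{prop up} will show that these are probability distributions for every real $t>-1$. We use $D$ for their distance in that generality.

\begin{remark}
The values $x>1/2$ arise from permutations. The Mallows permutation of the positive integers \cite{GO} is built by repeatedly selecting the $i$th smallest unused integer with probability $(1-x)x^{i-1}$. After $n+t$ selections, the number of unused integers in $\{1,\dots,n\}$ has the law of $X^{(n)}_t$. Bufetov and Chen \cite{BC} prove a local central limit theorem for the corresponding statistic of a Mallows permutation of size $N$, with $x=1-\beta/N$.
\end{remark}

\subsection{Counting up}

We now hold $t$ fixed and let $n$ play the role of time. Let $Y_0=0,Y_1,Y_2,\dots$ be the Markov chain with increments in $\{0,1\}$ and
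\[
\p(Y_{j+1}=k+1\mid Y_j=k)=ax^{j+k+1}.
\]
Let $Y_\infty=\lim Y_j$. Trials with geometrically varying success probabilities are a standard source of $q$-distributions; see \cite{Ch}. Put
\[
\kappa(k)=\frac{x^{-k}-1}{\delta},\qquad u_j=\lambda(1-x^j),\qquad V_j=\lambda(1-x^j)(1-ax^j),
\]
so that $\kappa(k+1)-\kappa(k)=x^{-k}$ and $u_{j+1}-u_j=ax^{j+1}$.

\begin{proposition}\label{prop up}
Let $t>-1$ be real. For $0\le j\le\infty$, the law of $Y_j$ is $p_j$, and
\begin{equation}\label{moments}
\E\kappa(Y_j)=u_j,\qquad \Var\kappa(Y_j)=V_j.
\end{equation}
For finite $j$ and $0\le k\le j+1$,
\begin{equation}\label{score}
\frac{p_j(k)}{p_{j+1}(k)}=1+ax^{j+1}\,\frac{u_{j+1}-\kappa(k)}{V_{j+1}}.
\end{equation}
\end{proposition}

\begin{proof}
Write $v=x^{j+1}$. For $0\le k\le j+1$, \eqref{laws} gives
\[
\frac{p_j(k)}{p_{j+1}(k)}=\frac{1-vx^{-k}}{(1-v)(1-av)},\qquad
\frac{p_j(k-1)}{p_{j+1}(k)}=\frac{(1-x^k)(1-ax^k)}{ax^{2k-1}(1-v)(1-av)}.
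\]
The first formula rearranges to \eqref{score}. The identity
\[
(1-avx^k)(1-vx^{-k})+vx^{-k}(1-x^k)(1-ax^k)=(1-v)(1-av)
\]
shows that $p_{j+1}(k)=(1-avx^k)p_j(k)+avx^{k-1}p_j(k-1)$. By induction, $Y_j$ has law $p_j$.

Given the past, $\kappa(Y_{j+1})-\kappa(Y_j)$ has mean $av$ and variance $avx^{-Y_j}-a^2v^2$. Thus $\kappa(Y_j)-u_j$ is a martingale with mean zero, and
\begin{equation}\label{exp moment}
\E x^{-Y_j}=1+a-ax^j.
\end{equation}
Its variance grows at step $j$ by $av(1+a-ax^j)-a^2v^2=V_{j+1}-V_j$. Monotone convergence gives the case $j=\infty$.
\end{proof}

For $x=1/q$, formula \eqref{exp moment} is \cite[Lemma 3.2]{FG}.

The reason for introducing $Y$ is that it turns a difference of distribution functions into a sum of positive terms. Define $\Delta(k)=\p(Y_n\le k)-\p(Y_\infty\le k)$. This is the probability that $Y$ steps from $k$ to $k+1$ at some time $j\ge n$. Therefore
\begin{equation}\label{flux}
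\Delta(k)=\sum_{j\ge n}ax^{j+k+1}p_j(k)=\lambda s\,x^k\,\p(Y_{n+G}=k),
\end{equation}
where $G$ is independent of $Y$ and $\p(G=i)=(1-x)x^i$ for $i\ge0$.

\section{Bounds with explicit constants}

\begin{theorem}\label{thm easy}
For all $x\in(0,1)$ and $n,t\ge0$,
\[
\tfrac16B\le D\le B,\qquad\text{where }\ B:=\min\big(1,\ \lambda x^n,\ \sqrt\lambda\,x^n\big).
\]
\end{theorem}

\begin{proof}
The coupling by $Y$ gives $\dtv(Y_j,Y_{j+1})\le ax^{j+1}=\lambda(x^j-x^{j+1})$. By \eqref{moments}, \eqref{score}, Cauchy--Schwarz and $a\le1$, we also have
\[
\dtv(Y_j,Y_{j+1})\le\frac{ax^{j+1}}{2\sqrt{V_{j+1}}}\le\frac{\sqrt\lambda\,(x^j-x^{j+1})}{2(1-x^{j+1})}.
\]
Summing over $j\ge n$,
\[
D\le\sqrt\lambda\int_0^s\min\Big(\sqrt\lambda,\ \frac1{2(1-v)}\Big)\,dv.
\]
So $D\le\lambda s$. For the upper bound it remains to show that the integral is at most $s$ when $\theta\le1$. This is clear if $s\le1/2$. If $s>1/2$, the integral is at most $\frac12\log2+(s-\frac12)/s$. That is less than $s$, because $s+\frac1{2s}\ge\sqrt2>1+\frac12\log2$.

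For the lower bound, suppose first that $\lambda\le1$. Then $ax\le\min(x,1-x)\le1/2$. Since $1-y\ge4^{-y}$ on $[0,\frac12]$, we get $p_\infty(0)\ge4^{-\lambda}\ge1/4$. By \eqref{flux}, $D\ge\Delta(0)\ge\lambda s\,p_\infty(0)\ge\lambda s/4$.

Now suppose that $\lambda>1$, so that $\delta<1$ and $x>1/2$. Let $K=\kappa(Y_{n+G})$ and $W=K+U(1+\delta K)$, where $U$ is independent and uniform on $[0,1]$. Given $Y_{n+G}=k$, the variable $W$ is uniform between $\kappa(k)$ and $\kappa(k+1)$. By \eqref{flux}, its density there is $\Delta(k)/(\lambda s)\le D/(\lambda s)$. A density bounded by $M$ has variance at least $1/(12M^2)$, so
\[
D\ge\frac{\lambda s}{\sqrt{12\Var W}}.
\]
We have $\Var x^G=x(1+x)^{-2}(1+x+x^2)^{-1}\le1/7$. Conditioning on $G$ and using \eqref{moments} gives $\Var K\le\lambda+\lambda^2s^2/7$. Since $\E(1+\delta K)\le2$,
\[
12\Var W=12\big(1+\tfrac\delta2\big)^2\Var K+\E(1+\delta K)^2\le28\Var K+4\le\lambda(32+4\theta^2).
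\]
Hence $D\ge\theta/\sqrt{32+4\theta^2}\ge\frac16\min(1,\theta)$.
\end{proof}

\begin{remark}
For $x\le1/2$ we have $B=\lambda x^n$, and the upper bound is in \cite{AE}. The lower bound $B/2$, stated there after Theorem 6.2, fails at $x=1/2$, $t=0$. At that point \eqref{quote AE} gives $D/B\to\prod_{i\ge1}(1-2^{-i})=0.288\ldots$.
\end{remark}

\section{Two lemmas on Poisson laws}

From now on, the constants implied by $O$, $\ll$ and $\asymp$ are absolute, unless a subscript says otherwise. Write $\pi_u(k)=e^{-u}u^k/k!$, with $\pi_u(k)=0$ for $k<0$. Put
\[
\Psi(\mu,\nu)=\dtv(\Po(\mu),\Po(\nu)),\qquad H(d)=2\Phi(d)-1,
\]
where $\Phi$ is the standard normal distribution function. Note that $H(d)\asymp\min(1,d)$ for $d>0$.

Let $0\le\mu<\nu$. The logarithmic mean $L=(\nu-\mu)/\log(\nu/\mu)$, taken to be $0$ when $\mu=0$, satisfies $\sqrt{\mu\nu}\le L\le(\mu+\nu)/2$. For $k\ge0$, we have $\pi_\mu(k)\ge\pi_\nu(k)$ exactly when $k\le L$. Also $\frac{d}{du}\p(\Po(u)\le k)=-\pi_u(k)$. This gives the known formula (see \cite{AJ})
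\begin{equation}\label{poisson exact}
\Psi(\mu,\nu)=\max_k\int_\mu^\nu\pi_u(k)\,du,\qquad\text{with the maximum at }k=\lfloor L\rfloor.
\end{equation}

\begin{lemma}\label{lem poisson}
Let $0\le\mu<\nu$.

\noindent{\rm(a)} Suppose that $0<r\le1$, $r\mu\le\mu'\le\mu$, and $r(\nu-\mu)\le\nu'-\mu'\le\nu-\mu$. Then $r\le\Psi(\mu',\nu')/\Psi(\mu,\nu)\le1/r$.

\noindent{\rm(b)} If $\nu\ge1$, then $\Psi(\mu,\nu)=(1+O(1/\nu))\,H(\sqrt\nu-\sqrt\mu)$.
\end{lemma}

\begin{proof}
(a) Put $\psi(\mu,\ell)=\Psi(\mu,\mu+\ell)$. By \eqref{poisson exact}, $\psi$ is nondecreasing in $\ell$. Adding an independent Poisson variable shows that it is nonincreasing in $\mu$. Thinning shows that $\psi(r\mu,r\ell)\le\psi(\mu,\ell)$.

Next, $k=\lfloor L\rfloor$ is piecewise constant in $\ell$. The function $u\mapsto\pi_u(k)$ is unimodal and $\pi_\mu(k)\ge\pi_{\mu+\ell}(k)$. So $\psi\ge\ell\,\pi_{\mu+\ell}(k)=\ell\,\partial_\ell\psi$ on each piece. As $\psi$ is continuous, $\psi/\ell$ is nonincreasing in $\ell$. With $\ell=\nu-\mu$, these four facts give
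\[
r\psi(\mu,\ell)\le\psi(\mu,r\ell)\le\Psi(\mu',\nu')\le\psi(r\mu,\ell)\le\frac{\psi(r\mu,r\ell)}r\le\frac{\psi(\mu,\ell)}r.
\]

(b) Put $d=\sqrt\nu-\sqrt\mu$. For bounded $\nu$ the claim follows from $\Psi\le\nu-\mu\ll H(d)$, so let $\nu$ be large. If $\mu<\nu/2$, Chebyshev's inequality shows that $\Psi$ and $H(d)$ are both $1-O(1/\nu)$. So assume also that $\mu\ge\nu/2$.

Let $k=\lfloor L\rfloor$ and $w=\sqrt{k+1/2}\asymp\sqrt\nu$. Substitute $u=(w+y)^2$ in \eqref{poisson exact}. By Stirling's formula,
\[
\pi_u(k)\,du=(1+O(1/\nu))\sqrt{2/\pi}\;e^{A(y)}\,dy,
\]
where $A(y)=2w^2\log(1+y/w)-2wy-y^2$. On the range of integration $|y|\le w/2$. There $A(y)=-2y^2+2y^3/(3w)+O(y^4/w^2)$, and also $A(y)\le-y^2$. Hence
\begin{equation}\label{expansion}
e^{A(y)}=e^{-2y^2}\Big(1+\frac{2y^3}{3w}\Big)+O\big(\nu^{-1}e^{-y^2/2}\big).
\end{equation}

The range of integration has length $d$ and midpoint $y_0=\bar w-w$, where $\bar w=(\sqrt\mu+\sqrt\nu)/2$. The bounds on $L$ say that $|L-\bar w^2|\le d^2/4$. Thus $|y_0|\le(2+d^2)/(4\bar w)$. Since $d\le\bar w/2$, this gives $|y_0|\le d/4$ when $d\ge1$.

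Let $I_i(z)=\int_{z-d/2}^{z+d/2}y^ie^{-2y^2}dy$. For $|z|\le|y_0|$, both $I_0''(z)$ and $I_3'(z)$ are $O(\min(1,d)e^{-d^2/16})$. For $d\le1$ this is the mean value theorem. For $d\ge1$ it holds because both endpoints are at distance at least $d/4$ from $0$. Since $I_0$ is even and $I_3$ is odd,
\[
|I_0(y_0)-I_0(0)|+\frac{|I_3(y_0)|}w\ll\Big(y_0^2+\frac{|y_0|}w\Big)\min(1,d)\,e^{-d^2/16}\ll\frac{\min(1,d)}\nu.
\]
The error term of \eqref{expansion} also integrates to $O(\min(1,d)/\nu)$. Finally, $\sqrt{2/\pi}\,I_0(0)=H(d)$.
\end{proof}

The second lemma compares a sum of indicators with a Poisson variable translated by an integer. This is a standard device; see Barbour and Choi \cite{BCh} for non-uniform bounds and earlier references. We prove a version in which the mean and variance need not be matched exactly.

\begin{lemma}\label{lem translated}
Let $Z$ be a finite sum of independent Bernoulli variables with parameters $b_i$, and put $m=\sum b_i$ and $T=\sum b_i^2$. Let $u\ge0$ be real and $c\ge0$ an integer, with $|u-m|\le2$ and $\max(T,c)\le\frac9{10}u$. Let $\Pi-c$ have law $\Po(u-c)$, and put
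\[
S=4+\sqrt u,\qquad \rho=\frac{|u-m|}S+\frac{|T-c|}{S^2}+\frac{T+c}{S^3}.
\]
Then for all $k\in\BZ$,
\begin{align}
|\p(Z=k)-\p(\Pi=k)|&\ll\rho\,S^{-1}e^{-|k-u|/S},\label{local}\\
|\p(Z\le k)-\p(\Pi\le k)|&\ll\rho\,e^{-|k-u|/S}.\label{global}
\end{align}
\end{lemma}

\begin{proof}
Let $\zeta=\gamma+i\tau$, where $|\tau|\le\pi$ and $\gamma=\pm1/S$ has the sign of $k-u$. Put $M_1(\zeta)=\E e^{\zeta(Z-u)}$ and $M_2(\zeta)=\E e^{\zeta(\Pi-u)}$. By Fourier inversion, the left side of \eqref{local} is at most $e^{-|k-u|/S}\int_{-\pi}^\pi|M_1-M_2|\,d\tau$.

We have $M_1(\gamma)\le\exp(m(e^\gamma-1)-u\gamma)\ll1$. Tilting by $e^{\gamma Z}$ produces another sum of independent Bernoulli variables, with variance at least $e^{-1/4}(m-T)$, and $m-T\ge u/10-2$. Such a sum with variance $\sigma^2$ has characteristic function bounded by $\exp(-\sigma^2(1-\cos\tau))$. Also $|M_2|=\exp((u-c)(e^\gamma\cos\tau-1-\gamma))$. So for an absolute $c_1>0$,
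\begin{equation}\label{decay}
|M_1(\zeta)|+|M_2(\zeta)|\ll e^{-c_1S^2\tau^2}.
\end{equation}

Put $\omega=e^\zeta-1$, so that $|\omega|\le5/2$ and $|\omega|\ll(1+S|\tau|)/S$. Suppose that $|\omega|\le1/2$ or $T+c\le1/25$. In the second case $c=0$, and in both cases $|b_i\omega|\le1/2$ for all $i$. Then a logarithm of $M_1/M_2$ is
\begin{multline*}
\sum_i\log(1+b_i\omega)-c\log(1+\omega)-(u-c)\omega\\
=(m-u)\omega-\tfrac12(T-c)\omega^2+O\big((T+c)|\omega|^3\big).
\end{multline*}
Using \eqref{decay} and $|e^z-e^{z'}|\le|z-z'|\max(|e^z|,|e^{z'}|)$, we obtain
\[
|M_1-M_2|\ll\rho\,(1+S|\tau|)^3e^{-c_1S^2\tau^2}.
\]
In the remaining case $\rho(1+S|\tau|)^3\gg(T+c)|\omega|^3\gg1$, and the same bound follows from \eqref{decay} alone. Integrating over $\tau$ proves \eqref{local}. To get \eqref{global}, sum \eqref{local} over the integers up to $k$ if $k\le u$, and over those above $k$ otherwise.
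\end{proof}

\section{Distributional results for the height}

In this section $t\ge0$. Put
\[
\eta=x^{t+1}=(1-x)\lambda,\qquad m_j=\E Y_j,\qquad \sigma_j^2=\Var Y_j,\qquad T_j=m_j-\sigma_j^2.
\]

\begin{lemma}\label{lem bernoulli}
For finite $j$, $Y_j$ is distributed as a sum of $j$ independent Bernoulli variables. If their parameters are $b_i$, then $T_j=\sum b_i^2$.
\end{lemma}

\begin{proof}
By \eqref{laws}, $\E(-y)^{Y_j}$ is a constant multiple of
\[
\sum_{k=0}^j\frac{g_j}{g_k\,g_{j-k}}\,\frac{x^{k(k+t)}(-y)^k}{\prod_{i=1}^k(1-x^{t+i})}.
\]
Up to normalization these are the $q$-Laguerre polynomials in $y$, with base $x$. They are orthogonal on $(0,\infty)$ for the weight $y^t/\prod_{i\ge0}(1+yx^i)$; see \cite{Moak} and \cite[Section 14.21]{KLS}. So their zeros are positive. Hence the generating function of $Y_j$ factors into linear polynomials with positive coefficients, which is the classical criterion for a Bernoulli sum \cite{Pitman}.
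\end{proof}

\begin{lemma}\label{lem moments}
For finite $j$,
\begin{gather}
m_{j+1}-m_j=(u_{j+1}-u_j)\,\E x^{Y_j},\qquad \max(\tfrac12,1-\eta)\le\E x^{Y_j}\le1,\label{M1}\\
0\le T_{j+1}-T_j\le3\eta\,(u_{j+1}-u_j).\label{M2}
\end{gather}
If $x\ge1/2$, then
\begin{equation}\label{M3}
\E x^{Y_j}=\frac{1+O(\delta)}{1+a-ax^j},\qquad \sigma_\infty^2=\frac{(1+O(\delta))\,\lambda}{(1+a)^2}.
\end{equation}
\end{lemma}

\begin{proof}
The identity in \eqref{M1} comes from the transition probabilities. With Lemma \ref{lem bernoulli} it gives $\sigma_j^2\le m_j\le\lambda$. The bound $x^k\ge1-(1-x)k$ now gives $\E x^{Y_j}\ge1-\eta$. Jensen's inequality and \eqref{exp moment} give $\E x^{Y_j}\ge1/2$.

Expanding $\Var Y_{j+1}$, we find
\[
T_{j+1}-T_j=(m_{j+1}-m_j)^2-2ax^{j+1}\Cov(Y_j,x^{Y_j}).
\]
The first term is at most $\eta ax^{j+1}$. The function $k\mapsto x^k$ on the nonnegative integers is decreasing, with Lipschitz constant $1-x$. So $0\le-\Cov(Y_j,x^{Y_j})\le(1-x)\sigma_j^2\le\eta$. This proves \eqref{M2}.

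For \eqref{M3}, note that $\delta^2\lambda\le\delta\le1$. By Lemma \ref{lem bernoulli},
\[
\E x^{Y_j}\;\E x^{-Y_j}=\prod_i\big(1+x\delta^2b_i(1-b_i)\big)=1+O(\delta),
\]
and \eqref{exp moment} gives the first estimate. Computing $\E x^{-2Y_j}/(\E x^{-Y_j})^2$ both from Lemma \ref{lem bernoulli} and from \eqref{moments}, we get
\[
\prod_i\Big(1+\frac{\delta^2b_i(1-b_i)}{(1+\delta b_i)^2}\Big)=1+\frac{\delta^2V_j}{(1+a-ax^j)^2}.
\]
If $\prod(1+y_i)=1+z$ with all $y_i\ge0$, then $\log(1+z)\le\sum y_i\le z$. Here $z\le\delta$, so $\sigma_j^2=(1+O(\delta))V_j/(1+a-ax^j)^2$. Now let $j\to\infty$.
\end{proof}

Let $\tilde Y_j$ have the law $x^kp_j(k)/\E x^{Y_j}$. It is again a sum of independent Bernoulli variables, with parameters $\tilde b_i=xb_i/(1-(1-x)b_i)\in[xb_i,b_i]$. Thus $\tilde m_j=\sum\tilde b_i$ and $\tilde T_j=\sum\tilde b_i^2$ satisfy
\begin{equation}\label{tilt}
0\le T_j-\tilde T_j\le2\eta,\qquad |u-\tilde m_j|\le2\eta\quad\text{for }u\in[m_j,m_{j+1}].
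\end{equation}
By \eqref{M1}, formula \eqref{flux} becomes
\begin{equation}\label{flux 2}
\Delta(k)=\sum_{j\ge n}\int_{m_j}^{m_{j+1}}\p(\tilde Y_j=k)\,du,
\end{equation}
which has the same shape as the integral in \eqref{poisson exact}.

\section{Total variation distance, for fixed $x$}

\begin{theorem}\label{thm exact}
Let $x\in(0,1)$, $n\ge0$, and let $t>-1$ be real. Let $h$ be the largest integer with $x^{-h}<1+x^t$. Let $h_n$ be the largest $k\in\{0,\dots,n\}$ with
\[
\prod_{i=n-k+1}^n(1-x^i)\ge\prod_{i>n}(1-x^{t+i}).
\]
Then
\begin{equation}\label{exact}
D=\max_k\Delta(k)=\sum_{k=0}^{h_n}\big(p_n(k)-p_\infty(k)\big).
\end{equation}
Always $h_n\le h$, and $h_n=h$ as soon as $x^{n+t}\le1+x^t-x^{-h}$. As $n\to\infty$,
\[
D=\big(1+O_{x,t}(x^n)\big)\,C(x,t)\,\frac{x^{n+t+1}}{1-x},
\]
where
\[
C(x,t)=\max_k\,x^kp_\infty(k)=x^{h(h+t+1)}\,\frac{\prod_{i>h}(1-x^{t+i})}{\prod_{i=1}^h(1-x^i)}.
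\]
\end{theorem}

\begin{proof}
We start, as in \cite{AE}, from the likelihood ratio
\begin{equation}\label{ratio}
\frac{p_n(k)}{p_\infty(k)}=\frac{\prod_{i=n-k+1}^n(1-x^i)}{\prod_{i>n}(1-ax^i)},\qquad 0\le k\le n.
\end{equation}
It is decreasing in $k$, and $p_n(k)=0$ for $k>n$. This proves \eqref{exact}.

The ratio \eqref{ratio} is the product of the ratios \eqref{score} over $j\ge n$, and $h$ is the largest integer with $\kappa(h)<\lambda$. If $h<k\le n$, every factor is less than 1, so $h_n\le h$. The condition $x^{n+t}\le1+x^t-x^{-h}$ says that $\kappa(h)\le u_n$. It forces $h\le n$, because $u_n=\E\kappa(Y_n)\le\kappa(n)$. It also makes every factor at $k=h$ greater than 1. So $h_n=h$.

For large $n$ we therefore have $D=\Delta(h)$. By \eqref{ratio}, $p_j(h)=p_\infty(h)(1+O_{x,t}(x^j))$, and \eqref{flux} gives the asymptotic formula with constant $x^hp_\infty(h)$. Finally, for $k\ge1$,
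\begin{equation}\label{mode}
\frac{x^kp_\infty(k)}{x^{k-1}p_\infty(k-1)}=\frac a{(x^{-k}-1)(x^{-k}-a)},
\end{equation}
which exceeds 1 exactly when $x^{-k}<1+a$. So the maximum of $x^kp_\infty(k)$ is attained at $k=h$.
\end{proof}

For a fixed integer $t<0$, \eqref{reflection} gives $D\sim C(x,|t|)\,x^{n+1}/(1-x)$. This completes the solution of \cite[Open Problem 7.1]{AE}.

\begin{example}
We have $h=0$ exactly when $\lambda\le1$, that is, when $x+x^{t+1}\le1$. In that case \eqref{exact} is \eqref{quote AE}. If $\lambda>1$, then $C(x,t)>p_\infty(0)$ by \eqref{mode}, so \eqref{quote AE} fails for all large $n$. At $x=2/3$ and $t=0$ we have $h=1$, and $D$ is asymptotically four times the right side of \eqref{quote AE}.
\end{example}

\section{Total variation distance, uniformly in $x$}

For fixed $t$, the height $h$ is of order $1/(1-x)$ as $x\to1$, and the sum \eqref{exact} no longer shows how large $D$ is. The next theorem does.

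\begin{theorem}\label{thm uniform}
For all $x\in(0,1)$ and $n,t\ge0$, with $\lambda=x^{t+1}/(1-x)$,
\[
\dtv(X_t,X^{(n)}_t)=\Big(1+O\big(\min(x^{t+1},\sqrt{1-x}\,)\big)\Big)\,\Psi\big(\lambda(1-x^n),\lambda\big).
\]
The implied constant is absolute.
\end{theorem}

\begin{proof}
Write $\eps=\sqrt{1-x}$, so that $\eta=\eps^2\lambda$, and write $\Psi=\Psi(u_n,\lambda)$. We have $\Psi\gg B$. For large $\lambda$ this follows from Lemma \ref{lem poisson}(b). For bounded $\lambda$, take $k=0$ in \eqref{poisson exact} to get $\Psi\ge e^{-\lambda}\lambda s$. By Theorem \ref{thm easy} we get $D\ll\Psi$. So we may assume that $\min(\eta,\eps)$ is below a small absolute constant. Additive errors of size $O(\min(\eta,\eps)B)$ are acceptable.

For an integer $c$ with $0\le c\le m_n$, define
\begin{align*}
\Delta_c(k)&=\p\big(c+\Po(m_n-c)\le k\big)-\p\big(c+\Po(m_\infty-c)\le k\big)\\
&=\int_{m_n}^{m_\infty}\pi_{u-c}(k-c)\,du.
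\end{align*}
Its maximum over $k$ is $\Psi_c:=\Psi(m_n-c,m_\infty-c)$, while the maximum of $\Delta$ is $D$. We bound $\Delta-\Delta_c$ in two ways. The \emph{local comparison} applies \eqref{local} to $\tilde Y_j$, for each $u\in[m_j,m_{j+1}]$, and integrates using \eqref{flux 2}. The \emph{endpoint comparison} applies \eqref{global} to $Y_j$ with $u=m_j$, once with $j=n$ and once with $j\to\infty$. We note from \eqref{M1} that
\begin{equation}\label{means}
\lambda/2\le m_\infty\le\lambda,\qquad \lambda s/2\le m_\infty-m_n\le\lambda s.
\end{equation}

\medskip
\noindent\emph{Case 1: $\eta\le\eps$.} Take $c=0$. By \eqref{M1} and \eqref{M2}, $\tilde T_j\le T_j\le6\eta m_j$. Together with \eqref{tilt}, this shows that Lemma \ref{lem translated} applies in both comparisons, with $\rho\ll\eta$. The endpoint comparison gives $|\Delta-\Delta_0|\ll\eta$. The local comparison and \eqref{means} give
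\[
|\Delta-\Delta_0|\ll\eta\int_{m_n}^{m_\infty}\frac{du}{4+\sqrt u}\ll\eta\min(\lambda s,\theta).
\]
Hence $|D-\Psi_0|\ll\eta B$. By \eqref{M1}, Lemma \ref{lem poisson}(a) applies with $r=1-\eta$, and gives $\Psi_0=(1+O(\eta))\Psi$.

\medskip
\noindent\emph{Case 2: $\eta>\eps$ and $s>1/100$.} Here $1/\lambda<\eps$. The variables $\kappa(Y_n)$ and $\kappa(Y_\infty)$ have variances at most $\lambda$, and their means differ by $\lambda s$. The same is true of $\Po(u_n)$ and $\Po(\lambda)$. By Chebyshev's inequality, $D$ and $\Psi$ are both $1-O(1/\lambda)=1-O(\eps)$.

\medskip
\noindent\emph{Case 3: $\eta>\eps$ and $s\le1/100$.} Now $\eps$ is small, $B=\min(1,\theta)$, and
\begin{equation}\label{sizes}
1/\lambda\le\eps,\qquad \delta\le\eps,\qquad \eta\le\eps\sqrt\lambda,\qquad as\le2\eps\theta.
\end{equation}
Take $c=\lfloor T_\infty\rfloor$. By \eqref{M3}, $\sigma_\infty^2\ge\lambda/5$. So for $u\in[m_n,m_\infty]$,
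\[
u-T_\infty\ge\sigma_\infty^2-\lambda s\ge\lambda/10\ge u/10.
\]
Since $\tilde T_j\le T_j\le T_\infty$, Lemma \ref{lem translated} applies in both comparisons, with $S\asymp\sqrt\lambda$. By \eqref{M2} and \eqref{tilt}, $T_\infty\le3\eta\lambda$, and both $T_j$ and $\tilde T_j$ are $c+O(1+\eta\lambda x^j)$. Therefore at index $j$,
\begin{equation}\label{rho}
\rho\ll\frac\eta{\sqrt\lambda}+\frac1\lambda+\eta x^j\ll\eps\,\big(1+x^j\sqrt\lambda\big).
\end{equation}
Put $\mu'=m_n-c$ and $\nu'=m_\infty-c$. Both lie in $[\lambda/10,\lambda]$.

We first show that $|D-\Psi_c|\ll\eps B$. If $\theta\le1$, the local comparison gives $|\Delta-\Delta_c|\ll\eps\theta$, which suffices. If $\theta>1$, the endpoint comparison gives
\[
|\Delta(k)-\Delta_c(k)|\ll\eps+\eps\,\theta\exp\Big(-\frac{|k-m_n|}{4+\sqrt{m_n}}\Big).
\]
The right side is $O(\eps)$ whenever $k+1-m_n$ is at least a fixed positive multiple of $\lambda s=\theta\sqrt\lambda$. It is enough to check this at a maximizer of $\Delta_c$ and at a maximizer of $\Delta$.

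By \eqref{poisson exact}, $\Delta_c$ has a maximizer with $k+1-c>\sqrt{\mu'\nu'}$. There
\[
k+1-m_n>\sqrt{\mu'}\big(\sqrt{\nu'}-\sqrt{\mu'}\big)\gg\lambda s.
\]
To locate the maximizer $h_n$ of $\Delta$, consider any $k\ge0$ with $x^{-k}\le1+a-\frac34as$. Then $k<n$, and expanding the logarithm of \eqref{ratio} gives
\[
\log\frac{p_n(k)}{p_\infty(k)}=\sum_{r\ge1}\frac{s^r\,(1+a^r-x^{-kr})}{r\,((1+\delta)^r-1)}
\ge\frac34\lambda s^2-\lambda\sum_{r\ge2}\frac{(2^r-2)s^r}{r^2}>0.
\]
Here we used $(1+a)^r-1-a^r\le(2^r-2)a$ and $(1+\delta)^r-1\ge r\delta$. Thus $k\le h_n$, and consequently $x^{-(h_n+1)}>1+a-\frac34as$. On the other hand, Jensen's inequality and \eqref{exp moment} give $x^{-m_n}\le1+a-as$. Dividing,
\[
h_n+1-m_n\ge\frac{\log(1+as/8)}{\log(1+\delta)}\gg\lambda s.
\]
This proves $|D-\Psi_c|\ll\eps B$.

It remains to compare $\Psi_c$ with $\Psi$. We have $\nu'=\sigma_\infty^2+O(1)$, so \eqref{M1}, \eqref{M3} and \eqref{sizes} give
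\[
\nu'=\frac{(1+O(\eps))\,\lambda}{(1+a)^2},\qquad
\nu'-\mu'=\frac{(1+O(\eps+as))\,\lambda s}{1+a}.
\]
In particular $s':=(\nu'-\mu')/\nu'$ satisfies $s'=s+O(\eps+as)$, and also $s'\le1/10$. Put
\begin{align*}
d&=\sqrt\lambda-\sqrt{u_n}=\frac\theta{1+\sqrt{1-s}},\\
d'&=\sqrt{\nu'}-\sqrt{\mu'}=\frac{(\nu'-\mu')/\sqrt{\nu'}}{1+\sqrt{1-s'}}.
\end{align*}
Both are of order $\theta$. The factors $1+a$ cancel in the numerator of $d'$, so by \eqref{sizes}, $d'=d\,(1+O(\eps+\eps\theta))$. By the mean value theorem, for an absolute $c_2>0$,
\[
|H(d')-H(d)|\ll\eps\,\theta(1+\theta)e^{-c_2\theta^2}\ll\eps B.
\]
Lemma \ref{lem poisson}(b) gives $\Psi_c=H(d')+O(\eps B)$ and $\Psi=H(d)+O(\eps B)$. Hence $|D-\Psi|\ll\eps B$.
\end{proof}

The error in Theorem \ref{thm uniform} cannot be made $o(\sqrt{1-x})$. The reason is that the Poisson mode jumps when $\lambda$ crosses an integer, whereas $h$ jumps when $\lambda$ crosses one of the points $\kappa(k)$.

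\begin{proposition}\label{prop optimal}
With the supremum taken over integers $n,t\ge0$,
\[
\sup_{n,t}\bigg|\frac{D_n(t)}{\Psi(\lambda(1-x^n),\lambda)}-1\bigg|\asymp\sqrt{1-x}\qquad\text{as }x\to1.
\]
\end{proposition}

\begin{proof}
Only the lower bound is left. By Theorem \ref{thm exact} and \eqref{poisson exact}, the ratio tends to $C(x,t)/M(\lambda)$ as $n\to\infty$, where $M(\lambda)=\max_k\pi_\lambda(k)$.

Let $x\to1$ and $N=\lfloor\delta^{-1/2}\rfloor$. For $k\in\{N-1,N\}$,
\[
\kappa(k)=k+\tbinom k2\delta+O(k^3\delta^2)=k+\tfrac12+o(1).
\]
So $h=N-1$ whenever $|\lambda-N|\le1/3$. On that range, the product formula for $C$ shows that $\log C(x,t)$ is concave in $t$.

The values of $\lambda$ at consecutive integers $t$ are $o(1)$ apart near $N$. Choose an integer $t_0$ at which $\lambda$ takes a value $\lambda_0\in[N,N+o(1)]$, and let $r=\lfloor N/4\rfloor$. The times $t_0\pm r$ are positive, and there $\lambda=\lambda_0x^{\pm r}=N\mp\frac14+o(1)$. We have $M(\lambda)=\pi_\lambda(N)$ on $[N,N+1]$, and $M(\lambda)=\pi_\lambda(N)N/\lambda$ on $[N-1,N]$. So the second difference of $\log M$ over the times $t_0-r,\,t_0,\,t_0+r$ is
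\[
\log\frac N{\lambda_0x^r}-\lambda_0(x^r+x^{-r}-2)=\frac{\frac14-\frac1{16}+o(1)}N.
\]
The second difference of $\log C$ is at most $0$. Hence $|\log(C/M)|\ge(\frac3{64}-o(1))/N$ at one of the three times, and $1/N\sim\sqrt{1-x}$.
\end{proof}

\begin{corollary}\label{cor cutoff}
Along any sequence of parameters with $n,t\ge0$ and $\lambda\to\infty$,
\[
\dtv(X_t,X^{(n)}_t)\sim2\Phi\big(\tfrac12x^n\sqrt\lambda\big)-1.
\]
In particular, fix $t\in\BZ$ and $y\in\mathbb R$, and let $x\to1$ with
\[
n=\frac1{1-x}\Big(\frac12\log\frac1{1-x}+y+o(1)\Big).
\]
Then $\dtv(X_t,X_t^{(n)})\to2\Phi(e^{-y}/2)-1$.
\end{corollary}

\begin{proof}
If $\lambda\to\infty$ then $x\to1$. Theorem \ref{thm uniform} and Lemma \ref{lem poisson}(b) give $D\sim H(\theta/(1+\sqrt{1-s}))$. On a subsequence with $\theta$ bounded we have $s\to0$, so $D\sim H(\theta/2)$. On a subsequence with $\theta\to\infty$, both $D$ and $H(\theta/2)$ tend to 1. In the second statement $\theta\to e^{-y}$, after applying \eqref{reflection} if $t<0$.
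\end{proof}

\begin{remark}
For $t\ge-n$ the two countdowns have the same transition probabilities from time $t$ on. So $D_n(t)$ is also the distance between their entire futures from time $t$. By \cite[Theorem 3.1]{AE}, the distance between the full two-sided paths is $1-\prod_{i>n}(1-x^i)$. As $x\to1$, that drops from 1 to 0 near $n=\frac1{1-x}\log\frac1{1-x}$, which is twice the value in Corollary \ref{cor cutoff}.
\end{remark}

\section{Symmetric and alternating matrices}

We allowed real $t$ in Theorem \ref{thm exact} for the sake of the following application. Alternating means skew symmetric with zero diagonal. For these ensembles, the distance was found up to constant factors in \cite[Sections 4 and 5]{FG}; for its leading term, see \cite{XZ}. What we add is the exact value.

\begin{theorem}\label{thm symmetric}
Let $q$ be a prime power and $N=2n+e$, with $e\in\{0,1\}$. Take a uniformly random $N$ by $N$ symmetric matrix over $\BF_q$, or a uniformly random alternating one. In both cases, the total variation distance between the law of the corank and its limit, through sizes of the same parity as $N$, is
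\[
\prod_{i=1}^n\big(1-q^{1-2e-2i}\big)-\prod_{i\ge1}\big(1-q^{1-2e-2i}\big).
\]
\end{theorem}

\begin{proof}
We use the classical counts recorded in \cite[(21) and (24)]{FG}. The number of alternating matrices of rank $2r$ is
\[
A_r=\prod_{i=1}^r\frac{q^{2i-2}}{q^{2i}-1}\ \prod_{i=0}^{2r-1}(q^{N-i}-1).
\]
The numbers of symmetric matrices of ranks $2r$ and $2r+1$ are $q^{2r}A_r$ and $(q^N-q^{2r})A_r$.

Take $x=q^{-2}$ and $t=e-\frac12$ in \eqref{laws}. For $1\le k\le n$,
\[
\frac{A_{n-k+1}}{A_{n-k}}=\frac{(q^{2k}-1)(q^{2k+2e-1}-1)}{q^2-q^{-2(n-k)}}=\frac{p_n(k-1)}{p_n(k)}.
\]
So the alternating corank has the law of $2Y_n+e$. Here $\lambda=q^{-1-2e}/(1-q^{-2})<1$, so $h=0$. Theorem \ref{thm exact} gives the distance as $p_n(0)-p_\infty(0)$, which is the stated formula.

By the counts above, the symmetric corank can be generated from an alternating corank $\ell$ by keeping $\ell$ with probability $q^{-\ell}$, and lowering it by one otherwise. This rule does not depend on $N$, so it also relates the two limit laws. Given the parity $e$, its output determines its input. It therefore preserves total variation distance.
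\end{proof}

\begin{thebibliography}{99}

\bibitem{AJ} J. A. Adell and P. Jodr\'a, Exact Kolmogorov and total variation distances between some familiar discrete distributions, \emph{J. Inequal. Appl.} (2006), Article 64307.

\bibitem{AE} R. Arratia and M. Earnest, A countdown process, with application to the rank of matrices over $\BF_q(n)$, arXiv preprint, May 2016.

\bibitem{BCh} A. D. Barbour and K. P. Choi, A non-uniform bound for translated Poisson approximation, \emph{Electron. J. Probab.} 9 (2004), 18--36.

\bibitem{BC} A. Bufetov and K. Chen, Local central limit theorem for Mallows measure, arXiv:2409.10415.

\bibitem{Ch} Ch. A. Charalambides, \emph{Discrete $q$-Distributions}, Wiley, 2016.

\bibitem{FG} J. Fulman and L. Goldstein, Stein's method and the rank distribution of random matrices over finite fields, \emph{Ann. Probab.} 43 (2015), 1274--1314.

\bibitem{GO} A. Gnedin and G. Olshanski, $q$-exchangeability via quasi-invariance, \emph{Ann. Probab.} 38 (2010), 2103--2135.

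\bibitem{KLS} R. Koekoek, P. A. Lesky and R. F. Swarttouw, \emph{Hypergeometric Orthogonal Polynomials and Their $q$-Analogues}, Springer, 2010.

\bibitem{Moak} D. S. Moak, The $q$-analogue of the Laguerre polynomials, \emph{J. Math. Anal. Appl.} 81 (1981), 20--47.

\bibitem{Pitman} J. Pitman, Probabilistic bounds on the coefficients of polynomials with only real zeros, \emph{J. Combin. Theory Ser. A} 77 (1997), 279--303.

\bibitem{XZ} Y. Xu and X. Zhu, Error term in the Cohen--Lenstra heuristic via random matrix approach, arXiv:2308.02232.

\end{thebibliography}

\end{document}
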